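\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\TE}{\mathsf{TE}}
\newcommand{\FF}{\mathsf{FF}}
\newcommand{\FB}{\mathsf{FB}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Transfer Entropy Maximization on Finite-Memory Channels: Feedback Can Require an Exponential Window}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transfer entropy (TE) over a finite window is used to estimate the capacity of channels with memory: an input generator is trained to maximize it, and the maximum is reported as the capacity. We determine how long the window must be when each output is a function of the last $L+1$ inputs and i.i.d.\ noise symbols. With a finite output alphabet and no feedback, a window linear in $L$ gives any fixed accuracy. With feedback, a window exponential in $L$ suffices, and this cannot be improved. There are channels with fixed finite alphabets and only two delays on which the maximal TE exceeds the feedback capacity by any prescribed factor, for every window up to $2^L$. With real alphabets, there is a channel of memory one for which no window suffices. We also show that no other estimator avoids an exponential cost. For fixed, sufficiently large finite alphabets, a fixed number $k\ge2$ of delays and a fixed small error, the worst-case number of uses needed to estimate the capacity of an unknown channel is $\Theta(L)$ without feedback and $2^{\Theta(L)}$ with feedback. When the channel rule is fixed and the delays are given in binary, the feedforward capacity can be approximated in linear time, whereas approximating the feedback capacity can be EXPSPACE-hard.
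\end{abstract}

\begin{IEEEkeywords}
Channel Capacity, Directed Information, Feedback, Sample Complexity, Transfer Entropy
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{ransfer} entropy (TE) \cite{schreiber} measures how much a window of one process helps to predict the next value of another, beyond what that process's own window reveals. As the window grows, TE approaches the rate of directed information (DI) \cite{massey}, and maximized DI is the capacity of a broad class of channels, with or without feedback \cite{kim}. This suggests a way to find capacities that have no formula: fix a window, estimate TE from samples, and adjust the input to make the estimate large. The procedure maximizes over inputs before letting the window grow. This paper studies when that order of operations gives the right answer.

\subsection{Estimation and Optimization of Transfer Entropy}
Tsur, Aharoni, Goldfeld and Permuter \cite{dine} estimate capacity by training a recurrent DI estimator together with an input generator. Luxembourg, Tsur and Permuter \cite{treet} replace the recurrent state by an attention window of length $l$. Their estimator, TREET, targets TE of order $l$, and their generator reads the last $l$ inputs and, with feedback, outputs. They recover known Gaussian capacities in both settings. On a channel whose noise has a delay of $100$, they find that windows slightly longer than the delay work best. Their link between TE and the DI rate \cite[Lemma 1]{treet} assumes Markov properties of the joint process, which the optimization over inputs does not enforce. To our knowledge, no earlier work bounds the window or the number of channel uses needed for feedback capacity when the noise memory is hidden from the encoder. The area is surveyed in \cite{survey}.

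Conditioning on a finite summary of past outputs is a known source of upper bounds on capacity, both without feedback \cite{vontobel} and for unifilar channels with feedback \cite{qgraph}. For a fixed hidden Markov process, the average loss from a window of length $l$ is at most the logarithm of the number of states divided by $l$ \cite{sharan}. This suggests that a window of order $L$ should serve any finite-alphabet channel of memory $L$. We show that it does without feedback and fails with feedback. Capacities of general finite-state channels can be uncomputable \cite{elkouss,grigorescu}, but those results use a state that can persist indefinitely. Our channels forget everything after $L$ steps.

\subsection{Contributions}
Table \ref{tab:summary} summarizes the finite-alphabet results.
\begin{itemize}
\item For every finite-memory channel with a finite output alphabet $\cY$, the maximal TE converges to capacity. At a fixed accuracy, a window of order $L$ suffices without feedback, and one of order $L|\cY|^L$ suffices with feedback (Theorem \ref{thm:upper}).
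\item With feedback, an exponential window can be necessary, even for fixed finite alphabets and two delays (Theorem \ref{thm:window}). For real alphabets, convergence can fail altogether (Theorem \ref{thm:real}). Both failures occur with exact TE values and ergodic finite-window generators.
\item For fixed finite alphabets and a fixed number of delays, feedforward capacity is cheap to learn and to approximate, however long the delays are. In the worst case over the same class, feedback capacity takes exponentially many channel uses to learn and is EXPSPACE-hard to approximate (Theorems \ref{thm:samples} and \ref{thm:time}).
\end{itemize}
The negative results share one mechanism. The channel hands its state to the encoder in a form that is hard to forge, and it stops working unless the encoder returns that state. Through the feedback link, a channel with short memory can then enforce rules over very long times. These channels are worst-case constructions, and they do not contradict the Gaussian experiments of \cite{treet}.

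\begin{table}[h]
\centering
\caption{Worst-case cost of capacity for fixed, sufficiently large finite alphabets, a fixed number $k\ge2$ of delays of length at most $L$, and a fixed small error.}
\label{tab:summary}
\begin{tabular}{lcc}
\toprule
 & Without feedback & With feedback\\
\midrule
TE window & $\Theta(L)$ & $2^{\Theta(L)}$\\
Uses of an unknown channel & $\Theta(L)$ & $2^{\Theta(L)}$\\
Computation (fixed rule, delays in binary) & time $O(\log L)$ & EXPSPACE-hard\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Organization}
Section \ref{sec:background} defines the channels and the maximal TE. Section \ref{sec:window} states the results on the window. Section \ref{sec:ticket} presents the construction behind the lower bounds, and Section \ref{sec:any} treats arbitrary estimators and algorithms. Section \ref{sec:conclusion} concludes, and the Appendix contains the proofs.

\section{Background}\label{sec:background}

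\subsection{Notation}
Logarithms are to base two, and $h_2$ is the binary entropy function. We write $X_s^t=(X_s,\dots,X_t)$ and $X_K=(X_t)_{t\in K}$, and $X_{<t}$ is the infinite past. The input--output pair is $V_t=(X_t,Y_t)$. Alphabets are standard Borel unless stated otherwise. When $\cY$ is finite, we assume $|\cY|\ge2$ and put $\beta=\log|\cY|$.

\subsection{Channels and Capacity}
\begin{definition}[Finite-memory channel]
Let $D\subseteq\{1,\dots,L\}$ and $D_0=D\cup\{0\}$. A channel with \emph{delays} $D$ and \emph{memory} $L$ is given by
\begin{equation}
Y_t=f\big((X_{t-d},N_{t-d})_{d\in D_0}\big),
\end{equation}
where the noise $(N_t)$ is i.i.d. We call $f$ the \emph{rule}.
\end{definition}
These are the causal primitive channels of \cite{neuhoff}. The delayed moving-average channel in \cite{treet} has $D=\{100\}$.

A \emph{strategy} of length $n$ uses a random variable $U$ independent of the noise. The loading inputs $X_{1-L}^0$ are functions of $U$, and the outputs during loading are discarded. For $1\le t\le n$, the input $X_t$ is a function of $(U,Y_1^{t-1})$. Let $c_n^\FB$ be the supremum of $I(U;Y_1^n)$ over strategies. Let $c_n^\FF$ be the supremum when all inputs are functions of $U$ alone.

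In either setting, running independent strategies one after another gives $c_{n+m+L}\ge c_n+c_m$. Hence
\begin{equation}\label{eq:cap}
C:=\lim_{n\to\infty}\frac{c_n}{n}\ \text{ exists},\qquad c_n\le(n+L)\,C .
\end{equation}
The limits $C_\FF$ and $C_\FB$ are the usual maximized mutual and directed information rates. They are the operational capacities by the coding theorems of \cite{kim}.

\subsection{Maximal Transfer Entropy}
A \emph{stationary input} is a jointly stationary process $(\Xi_t,X_t,N_t)$, where $\Xi=(\Xi_t)_{t\in\ZZ}$ is the encoder's randomness. We require that $X_t$ is a function of $(\Xi,V_{<t})$, and that $(\Xi,X_{\le t},N_{<t})$ is independent of $N_{\ge t}$. The input has \emph{no feedback} if $X_t$ is a function of $\Xi$. It is a \emph{generator of order $l$} if $\Xi$ is i.i.d.\ and $X_t$ is a fixed function of $(\Xi_t,V_{t-l}^{t-1})$, as in \cite{treet}.

\begin{definition}[Maximal TE]
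For a stationary input and $l\ge1$, let
\begin{equation}
\TE(l)=I\big(X_{-l}^0;Y_0\mid Y_{-l}^{-1}\big).
\end{equation}
Its supremum over stationary inputs is $\TE^\star_\FB(l)$. Its supremum over those with no feedback is $\TE^\star_\FF(l)$.
\end{definition}

\section{Optimization of Transfer Entropy}\label{sec:window}

\subsection{Theoretical Guarantees}
\begin{theorem}[Sufficient windows]\label{thm:upper}
Consider a channel with memory $L$ and finite output alphabet $\cY$.
\begin{enumerate}
\item[(a)] For every $l\ge1$, $\ |\TE^\star_\FF(l)-C_\FF|\le\beta L/l$.
\item[(b)] For every $\epsilon>0$ there is a constant $A$, depending only on $|\cY|$ and $\epsilon$, such that $|\TE^\star_\FB(l)-C_\FB|\le\epsilon$ whenever $l\ge AL|\cY|^L$.
\end{enumerate}
\end{theorem}

Part (a) follows from the classical device of separating independent blocks by guard intervals. With feedback this device fails, because a stationary encoder enters each window already knowing something about the noise.

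Call a strategy \emph{informed} if $U$ may depend on $N_{\le0}$, so that we only require $(U,N_{\le0})$ to be independent of $N_{>0}$. Let $\bar c_n$ be the supremum of $I(U;Y_1^n)$ over informed strategies.

\begin{lemma}[Value of initial knowledge]\label{lem:restart}
Consider a channel with memory $L$ and finite $\cY$. For every $\epsilon>0$ there is $A=A(|\cY|,\epsilon)$ such that $\bar c_n\le c_n^\FB+3\epsilon n$ for all $n\ge AL|\cY|^L$.
\end{lemma}

In the proof, an uninformed encoder guesses $L$ outputs and imitates the informed one. It abandons the guess as soon as the information it conveys falls behind schedule. Theorem \ref{thm:upper} and Lemma \ref{lem:restart} are proved in Appendices \ref{app:upper} and \ref{app:restart}.

\begin{remark}
A window of order $L$ is needed in (a). Let $Y_t=X_t\oplus Z_t$, where $Z_t=N_t\oplus N_{t-L}$ and $N_t\sim\mathrm{Bernoulli}(1/4)$. For $l<L$ the variables $Z_{-l}^0$ are independent, so $\TE^\star_\FF(l)\le1-H(Z_0)$. On the other hand, $C_\FF\ge1-H(Z_0|Z_{-L})$. The gap $I(Z_0;Z_{-L})$ is positive and does not depend on $L$.
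\end{remark}

\subsection{Lower Bounds with Feedback}
Our main result shows that the exponential in Theorem \ref{thm:upper}(b) is unavoidable.

\begin{theorem}[An exponential window is necessary]\label{thm:window}
For every integer $B\ge1$ there are finite alphabets and a rule $f$ with the following property. For every sufficiently large $L$, there is a noise law for which the channel $Y_t=f(X_t,N_t,N_{t-1},N_{t-L})$ satisfies
\begin{equation}
C_\FB\le4\qquad\text{and}\qquad\TE^\star_\FB(l)\ge B\quad\text{for all }1\le l\le2^L .
\end{equation}
For $L\le l\le2^L$, an ergodic generator of order $l$ achieves $\TE(l)\ge B$.
\end{theorem}

Finiteness of $\cY$ is also essential in Theorem \ref{thm:upper}(b).

\begin{theorem}[Real alphabets]\label{thm:real}
For every $\epsilon>0$ there is a channel with memory one and real alphabets such that $C_\FB\le\epsilon$ and $\TE^\star_\FB(l)\ge1$ for every $l\ge1$. The latter bound holds even if the supremum is restricted to ergodic generators of order one.
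\end{theorem}

Both theorems use the fact that TE counts a symbol as new whenever the window does not predict it. A random word longer than the window, repeated many times, has large TE and carries almost no information. Our channels transmit reliably only while the encoder keeps repeating itself. The proofs are in Appendices \ref{app:window} and \ref{app:real}, respectively. The second is short and shows the mechanism in its simplest form.

\section{Ticket Channels}\label{sec:ticket}
This section shows how a finite-memory channel can run a hidden automaton through its encoder. The construction borrows one-time authentication \cite{gms} and the idea of checking an untrusted memory with a small secret one \cite{blum}.

\subsection{Construction}
A \emph{payload} is a pair $(a_t,z_t)$, with a control symbol $a_t$ in a finite set $\cA$ and a data symbol $z_t\in\{0,1\}^{B+1}$. An \emph{automaton} has a finite state set $\Sigma$ and a recursion
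\begin{equation}\label{eq:automaton}
\sigma_t=\Phi(\sigma_{t-1},\sigma_{t-L},a_t,z_t,\zeta_t)\in\Sigma\cup\{\bot\}.
\end{equation}
Here $L\ge2$, the coins $\zeta_t$ are i.i.d.\ $\mathrm{Bernoulli}(\gamma)$, and $\bot$ means rejection.

\begin{definition}[Ticket channel]
Fix an integer $Q>|\Sigma|$ and put $\varphi=|\Sigma|/Q$. The noise is $N_t=(\zeta_t,\pi^1_t,\pi^2_t)$, with independent components. The \emph{keys} $\pi_t^1,\pi_t^2$ are uniformly random injections from $\Sigma$ to $\{1,\dots,Q\}$. The input consists of a payload, two \emph{tickets} $m^1_t,m^2_t\in\{1,\dots,Q\}$, and a finite scratch field that the channel ignores.

Time $t$ is a \emph{success} if there are $s,s'\in\Sigma$ such that
\[
m^1_t=\pi^1_{t-1}(s),\qquad m^2_t=\pi^2_{t-L}(s'),\qquad\sigma_t:=\Phi(s,s',a_t,z_t,\zeta_t)\ne\bot .
\]
The output is then $Y_t=(z_t,\pi^1_t(\sigma_t),\pi^2_t(\sigma_t))$, which \emph{issues} tickets for times $t+1$ and $t+L$. Otherwise the output is the erasure $\ast$.
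\end{definition}

This channel has delays $\{1,L\}$, and its alphabets and rule do not depend on $L$. When analyzing a strategy, we treat the discarded outputs at times $t\le0$ as erasures.

Each key is checked once, at time $t+1$ or $t+L$. Condition on $U$ and on all outputs, coins, states and checked keys so far. The unchecked keys are then independent, and each is uniform subject to the ticket it issued, if any. This gives three facts.
\begin{enumerate}
\item[(T1)] Newly issued tickets are uniform and independent of the past and of $\sigma_t$. Their values may therefore be drawn in advance, independently of $U$ and the coins.
\item[(T2)] If a key issued no ticket, a presented ticket decodes to any given state with probability $1/Q$. It is accepted with probability $\varphi$.
\item[(T3)] A ticket different from the issued one is accepted with probability $(|\Sigma|-1)/(Q-1)\le\varphi$.
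\end{enumerate}
Let $\tilde Y_t$ be the output with its tickets removed. By (T1), $I(U;Y_t|Y_1^{t-1})=I(U;\tilde Y_t|Y_1^{t-1})\le H(\tilde Y_t|\tilde Y_1^{t-1})$, and so
\begin{equation}\label{eq:tilde}
I(U;Y_1^n)\le H(\tilde Y_1^n).
\end{equation}

\subsection{What the Encoder Can Do}
A \emph{fault} is a time at which the output is erased or a presented ticket is not the one issued for it. On an interval with no fault, the states obey \eqref{eq:automaton}. The next lemma says that a single fault disables the channel for an exponentially long time.

\begin{lemma}[Lockout]\label{lem:lockout}
For all $\delta>0$ and $\Lambda\ge2$ there is $\varphi_0>0$ such that the following holds when $\varphi\le\varphi_0$. For every $L\ge2$, every strategy and all $1\le t_0\le t\le t_0+\Lambda^L$,
\[
\PP\big(t\text{ is a success and there is a fault in }[t_0,\,t-4L^2]\big)\le\delta .
\]
\end{lemma}

A payload sequence starting at time $t_0$ is \emph{safe} if, for every $t\ge t_0+L$, there are states $\sigma_{t-L}^{t-1}$ from which \eqref{eq:automaton} never rejects, whatever the coins. An encoder \emph{returns its tickets} if it presents the issued ticket whenever there is one, and the value $1$ otherwise.

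\begin{lemma}[Entry]\label{lem:entry}
Suppose an encoder returns its tickets and sends a safe payload sequence chosen independently of the noise. Then the expected number of erasures from time $t_0$ on is at most $E_0=2L(1-\varphi)^{-L}Q^{L+1}$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:ticket}.

\begin{corollary}\label{cor:twocases}
If $\Phi$ ignores the data and some control sequence is safe, then $C_\FB\ge B+1$. If, beyond some fixed time, every strategy succeeds at each step with probability at most $1/(B+1)$, then $C_\FB\le2$.
\end{corollary}
\begin{proof}
In the first case, send i.i.d.\ uniform data. Lemma \ref{lem:entry} gives $H(z_1^n|Y_1^n)\le(B+1)E_0$. In the second case, use \eqref{eq:tilde} and $H(\tilde Y_t)\le1+(B+1)\PP(Y_t\ne\ast)$.
\end{proof}

\section{Capacity Estimation by Arbitrary Methods}\label{sec:any}
Theorem \ref{thm:window} concerns TE only. We now show that feedback makes the problem exponentially harder for every method. All alphabets in this section, including that of the noise, are finite.

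\subsection{Unknown Channels}
An estimator knows the alphabets, the memory $L$ and a bound $k$ on $|D|$. It does not know $D$, the rule or the noise law. It chooses inputs adaptively from time $1$ on, and earlier inputs equal a fixed symbol. For every such channel, it must return the capacity within $\epsilon$ with probability at least $2/3$.

\begin{theorem}[Number of channel uses]\label{thm:samples}
Fix $k$, the alphabets and $\epsilon>0$.
\begin{enumerate}
\item[(a)] $C_\FF$ can be estimated with $O(L)$ uses, in time polynomial in $L$. For binary inputs and outputs and $\epsilon<1/2$, more than $L$ uses are needed.
\item[(b)] $C_\FB$ can be estimated with $2^{O(L)}$ uses. For every $\epsilon$ there are alphabets for which, with $k=2$ and all large $L$, at least $2^L/3$ uses are needed.
\end{enumerate}
\end{theorem}

\subsection{Known Channels}
\begin{theorem}[Computation]\label{thm:time}
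Let the delays be given in binary.
\begin{enumerate}
\item[(a)] For fixed $k$, alphabets, rule, rational noise law and $\epsilon>0$, the capacity $C_\FF$ can be computed within $\epsilon$ in time $O(\log L)$.
\item[(b)] For every integer $B\ge3$ there are fixed alphabets, a fixed rule and a fixed rational noise law with the following property. Given $L$, it is EXPSPACE-hard to distinguish $C_\FB\le2$ from $C_\FB\ge B$ for the channel with delays $\{1,L\}$.
\end{enumerate}
\end{theorem}

By the space hierarchy theorem, the separation in Theorem \ref{thm:time} is unconditional.

The feedforward parts of both theorems rest on cutting time into pieces of bounded size, in the spirit of Baker's method \cite{baker}. We cut by minimum hashing \cite{broder}. For $D=\{d_1,\dots,d_k\}$ and an integer $R\ge1$, let
\[
F=\Big\{\textstyle\sum_iv_id_i:\ v_i\in\{0,\dots,R-1\}\Big\}.
\]
Give the integers i.i.d.\ labels, uniform on $[0,1]$. Let $K_u\subseteq u+F$ be the set of $t$ for which $u$ has the smallest label in $t-F$. The sets $K_u$ partition $\ZZ$. For a finite set $K$, put $K^\circ=\{t\in K:t-D\subseteq K\}$, and let $c(K)$ be the capacity of the memoryless channel from $X_K$ to $Y_{K^\circ}$.

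\begin{lemma}[Local formula]\label{lem:local}
With $C_R(D)=\EE\,c(K_0)$, we have $\ C_R(D)\le C_\FF\le C_R(D)+2k\beta/R$.
\end{lemma}

The results of this section are proved in Appendices \ref{app:local}--\ref{app:time}.

\section{Conclusions and Future Work}\label{sec:conclusion}
On finite-memory channels with finite outputs, maximizing TE yields capacity as the window grows. Without feedback, a constant multiple of the memory is enough. With feedback, the window may have to be exponential in the memory, and for real outputs no window need suffice. A maximal TE that stays level over a long range of windows is therefore not, by itself, evidence of an achievable feedback rate.

Our constructions rely on outputs that are reproduced exactly. We do not know whether the exponential bounds survive when every output has conditional probability bounded away from zero. It would also be useful to find conditions on the noise, covering additive models with peak constraints, under which a linear window suffices with feedback.

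\section{Appendix}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
TE and capacity both lie in $[0,\beta]$, so we may assume $l>L$.

\subsubsection{Lower bound}
Let $W(y_L^l|x_0^l)$ be the probability that the fixed input $x_0^l$ produces $y_L^l$. It is a product of conditional probabilities of $y_t$ given $(x_0^t,y_L^{t-1})$.

Take any stationary input. Given $(\Xi,V_{<0})$, the event $Y_0^l=y_0^l$ fixes the inputs $x_0^l$. It then requires the independent noise $N_0^l$ to produce $y_L^l$ from those inputs. Thus $P(Y_0^l|\Xi,V_{<0})\le W(Y_L^l|X_0^l)$. Since entropy is at most cross-entropy,
\begin{align*}
(l+1)H(Y_0|X_0,V_{-l}^{-1})&\le\sum_{t=0}^lH(Y_t|X_t,V_0^{t-1})\le\beta L-\EE\log W(Y_L^l|X_0^l)\\
&\le\beta L+(l+1)H(Y_0|\Xi,V_{<0}).
\end{align*}
Therefore $\TE(l)\ge H(Y_0|Y_{<0})-H(Y_0|\Xi,V_{<0})-\beta L/l$.

Now concatenate independent copies of a strategy of length $m$, each with its loading inputs, and apply a uniform random shift. For this stationary input,
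\[
H(Y_0|Y_{<0})\ge\frac{H(Y_1^m)}{m+L},\qquad H(Y_0|\Xi,V_{<0})\le\frac{H(Y_1^m|U)+\beta L}{m+L},
\]
where the right sides refer to a single copy. Optimize the strategy and let $m\to\infty$. This gives $\TE^\star(l)\ge C-\beta L/l$ in both settings.

\subsubsection{Upper bound}
For a stationary input, $U=(\Xi,V_{\le0})$ defines an informed strategy. Stationarity and the chain rule give
\begin{equation}\label{eq:teU}
l\,\TE(l)\le H(Y_1^l)-H(Y_1^l|U).
\end{equation}
Without feedback, $U$ determines $X_1^l$ and is independent of $N_1^l$. Hence $H(Y_1^l|U)\ge H(Y_{L+1}^l|X_1^l)$. By \eqref{eq:cap}, the right side of \eqref{eq:teU} is at most $\beta L+c^\FF_{l-L}\le\beta L+lC_\FF$. This proves (a).

With feedback, the right side of \eqref{eq:teU} is at most $\bar c_l$. For $l\ge AL|\cY|^L$, Lemma \ref{lem:restart} and \eqref{eq:cap} give $\TE(l)\le C_\FB+\beta L/l+3\epsilon$. Rescaling $\epsilon$ and enlarging $A$ proves (b). $\blacksquare$

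\subsection{Proof of Lemma \ref{lem:restart}}\label{app:restart}
Fix an informed strategy. Let $P$ be the law of $(U,Y_1^n)$ and put $\rho=I(U;Y_1^n)/n\le\beta$. We may assume $\rho>3\epsilon$. Set $n'=\lfloor\epsilon n/(16\beta)\rfloor$, which is at least $L$ when $A$ is large.

\subsubsection{Choice of a starting time}
This step is a form of Pliss's lemma \cite{pliss}. Let
\[
\iota_t=\log\frac{P(Y_t|U,Y_1^{t-1})}{P(Y_t|Y_1^{t-1})},\qquad Z_t=\sum_{j\le t}\iota_j-(\rho-\epsilon)t .
\]
For $x\ge0$ we have $P(\iota_t>\beta+x)\le2^{-x}$, so $\|\iota_t^+\|_2\le\beta+3\le4\beta$.

Call $s\in[0,n)$ \emph{good} if $Z_t>Z_s$ for all $t\in(s,n]$. The quantity $\min_{t\ge s}Z_t$ increases from $s$ to $s+1$ only when $s$ is good, and then by at most $\iota_{s+1}$. Hence
\[
\epsilon n=\EE Z_n\le\sum_s\EE\big[\iota_{s+1}^+;\ s\text{ good}\big]\le4\beta\sum_s\sqrt{P(s\text{ good})}.
\]
The terms with $s<L$ or $s>n-n'$ contribute at most $8\beta n'\le\epsilon n/2$. So some $s\in[L,n-n']$ is good with probability at least $\alpha=(\epsilon/8\beta)^2$. Fix this $s$.

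\subsubsection{One trial}
An uninformed encoder samples $(U,Y_1^{s-L})$ from $P$ and draws $Y_{s-L+1}^s$ uniformly from $\cY^L$. It loads the inputs $X_{s-L+1}^s$ that the informed strategy would use on this fictitious history. It then continues that strategy on the real channel. Let $P'$ be the resulting law of $(U,Y_1^{s+n'})$. We claim that
\begin{equation}\label{eq:dom}
P'\ge|\cY|^{-L}P .
\end{equation}
In the informed experiment, $(U,Y_1^{s-L})$ is independent of $N_{>s-L}$. We may therefore run the trial with these same variables and this same noise. Given the whole informed experiment, the guess is correct with probability $|\cY|^{-L}$. When it is correct, all later outputs agree. This proves \eqref{eq:dom}.

For $0\le t\le n'$, define
\[
i'(t)=\log\frac{P'(Y_{s+1}^{s+t}|U,Y_1^s)}{P'(Y_{s+1}^{s+t}|Y_1^s)},\qquad M_t=\frac{P'(Y_1^{s+t}|U)}{P(Y_1^{s+t}|U)},\qquad G_t=\frac{P'(Y_{s+1}^{s+t}|Y_1^s)}{P(Y_{s+1}^{s+t}|Y_1^s)} .
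\]
Then $i'(t)=\sum_{j=s+1}^{s+t}\iota_j+\log(M_t/M_0)-\log G_t$. Under $P$ we have the following bounds.
\begin{itemize}
\item By \eqref{eq:dom}, $M_t\ge|\cY|^{-L}$.
\item By Markov's inequality, $M_0\le4/\alpha$ except with probability $\alpha/4$.
\item The process $G_t$ is a nonnegative supermartingale with $G_0=1$, so $\max_tG_t\le4/\alpha$ except with probability $\alpha/4$.
\end{itemize}
Put $\kappa=\beta L+2\log(4/\alpha)$. It follows that the event
\begin{equation}\label{eq:schedule}
i'(t)\ge(\rho-\epsilon)t-\kappa\quad\text{for all }t\le n'
\end{equation}
has $P$-probability at least $\alpha/2$. Its $P'$-probability is thus at least $\alpha|\cY|^{-L}/2$.

End the trial at the first $t$ that violates \eqref{eq:schedule}, or at $n'$ if none does. Call this time $\tau$. Then $\EE'\tau\ge\alpha|\cY|^{-L}n'/2$. Under $P'$, each increment of $i'$ is below $-x$ with probability at most $2^{-x}$. The largest downward increment therefore has mean at most $\log n'+2$, and
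\[
\EE'i'(\tau)\ge(\rho-\epsilon)\EE'\tau-\kappa-\beta-\log n'-2 .
\]

Let $T=(\tau,Y_{s+1}^{s+\tau})$ be the transcript. Given $(U,Y_1^s)$, a realized transcript has the same probability as its output word. Given $Y_1^s$ alone, it has at most the probability of that word. Hence $I(U,Y_1^s;T)\ge I(U;T|Y_1^s)\ge\EE'i'(\tau)$.

\subsubsection{Repeated trials}
Within $n$ channel uses, start independent trials one after another for as long as at least $L+n'$ uses remain. The retained outputs of a trial depend only on noise within that trial, so the trials are i.i.d. Their number $\nu$ is a stopping time determined by their lengths.

By Wald's identity, $\EE\nu\,(\EE'\tau+L)\ge n-2n'$, and the transcripts carry at least $\EE\nu\;\EE'i'(\tau)$ bits about the encoder's randomness. The transcripts are determined by the channel outputs and the lengths, and the lengths have entropy at most $\EE\nu\log n'$. With $\kappa'=\kappa+\beta+2+2\log n'+\beta L$, this gives
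\[
c_n^\FB\ge\EE\nu\,\big[(\rho-\epsilon)(\EE'\tau+L)-\kappa'\big].
\]
For fixed $|\cY|$ and $\epsilon$, the mean $\EE'\tau$ is at least a constant times $n/|\cY|^L$, while $\kappa'\le O(L)+2\log(n/|\cY|^L)$. So $\kappa'\le\epsilon\,\EE'\tau$ when $n\ge AL|\cY|^L$ and $A$ is large. Then $c_n^\FB\ge(n-2n')(\rho-2\epsilon)\ge n(\rho-3\epsilon)$. $\square$

\subsection{Proof of Theorem \ref{thm:real}}\label{app:real}
\subsubsection{The channel}
For a nonempty binary word $w$, let $w[1]$ be its first bit and $\theta w$ its cyclic left shift. The noise $N_t$ assigns to each word an independent tag $N_t(w)$, uniform on the circle $\mathbb R/\ZZ$. The input is a word $w_t$ and a point $m_t$ of the circle. Fix $0<\varphi\le1/4$. Time $t$ is a success if $m_t$ is within distance $\varphi/(2|w_t|)$ of $N_{t-1}(w_t)$. The output is $(w_t[1],N_t(\theta w_t))$ on a success and $\ast$ otherwise. Each of the three alphabets can be identified with a Borel subset of $\mathbb R$.

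\subsubsection{Capacity}
Issued tags are uniform and independent of the past, so \eqref{eq:tilde} holds with $\tilde Y_t\in\{0,1,\ast\}$. Call a success at $t$ a \emph{continuation} if $t\ge2$, time $t-1$ is a success and $w_t=\theta w_{t-1}$. Call every other success an \emph{entry}. An \emph{exit} is an erasure that follows a success.

An entry requires guessing a tag that was never revealed. Given the past and $X_t$, it has probability at most $\varphi/|w_t|$. In $n$ uses, the expected number of entries is thus at most $\varphi n$, and so is the expected total length of their words. There are no more exits than entries.

The entry times, exit times and entry words determine $\tilde Y_1^n$. A word $w$ has a prefix-free description of $2|w|$ bits. Hence $C_\FB\le2h_2(\varphi)+2\varphi$, which is at most $\epsilon$ for small $\varphi$.

\subsubsection{Transfer entropy}
At each step, with probability $\eta$, the generator draws a uniform word of length $l+1$. Otherwise it sets $w_t=\theta w_{t-1}$. It presents the tag in $Y_{t-1}$, or $0$ after an erasure. This generator has order one.

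An erasure occurs, whatever the earlier history, when $w_t\ne\theta w_{t-1}$ and $N_{t-1}(w_t)$ is farther than $\varphi/2$ from both $0$ and $N_{t-1}(\theta w_{t-1})$. Such times recur. The stationary process is therefore a causal function of i.i.d.\ variables, and so is ergodic.

Each new word causes at most $(l+1)/\varphi$ erasures on average. As $\eta\to0$, the probability of a new word or an erasure in $[-l,0]$ tends to zero. The law of $(w_0[1],Y_{-l}^0)$ thus converges in total variation to a law in which the $l+1$ bits and tags are independent and uniform, and $Y_0$ displays $w_0[1]$. The conditional entropy of a bit is continuous in total variation. Hence $\TE(l)\ge I(w_0[1];Y_0|Y_{-l}^{-1})\to1$. $\blacksquare$

\subsection{Proofs of Lemmas \ref{lem:lockout} and \ref{lem:entry}}\label{app:ticket}
\subsubsection{Lockout}
The first fault from $t_0$ on is an erasure unless the first false ticket presented from $t_0$ on is accepted. By (T2) and (T3), that exception has probability at most $\varphi$. It therefore suffices to condition on the first erasure being at a time $u\in[t_0,t-4L^2]$ and to bound the probability of success at $t$.

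Consider the directed edges $(v-1,v)$ and $(v-L,v)$ for $v>u$. If the tail of an edge is erased, call the edge \emph{closed} when the ticket presented for it is accepted. Otherwise, close it independently with probability $\varphi$. By (T2), the edges are closed independently with probability $\varphi$. Erasures propagate along open edges.

Let $K$ be the set reachable from $u$ along open edges. It is a.s.\ finite, because the $L+1$ edges passing any given point are all closed with positive probability. A success at $t$ implies $t\notin K$. We bound the probability of this by a contour argument, as in oriented percolation \cite{durrett}.

The map $(i,j)\mapsto i+jL$ identifies the graph on $\ZZ$ with a square lattice on a cylinder. Label the face $\{v,v+1,v+L,v+L+1\}$ by $v$. Orient the duals of the boundary edges of $K$ so that $K$ lies on their left. They split into directed simple cycles. The path $u,u+1,\dots,t$ leaves $K$ once more than it enters, so some cycle has $u$ on its left side and $t$ on its right side. Every edge that crosses this cycle from left to right is closed. Let $s$ be the length of the cycle. There are two cases.

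Suppose the cycle is contractible. One side is finite, so exactly $s/2$ edges cross from left to right. The cycle encloses $u$ or $t$, and it meets the horizontal line through that point within $s$ steps. There are at most $2s3^s$ such cycles.

Suppose the cycle winds around the cylinder. The edges from its past side to its future side outnumber the opposite ones by $L+1$, so $s>L$. The cycle crosses the path $u,\dots,t$, so there are at most $\Lambda^L3^s$ such cycles. If the past side is on the left, at least $s/2$ edges are closed. If it is on the right, the cycle visits a face with label below $u$ and one with label at least $t$. Labels of adjacent faces differ by at most $L$, so $s\ge(t-u)/L\ge4L$. At least $(s-L-1)/2\ge s/4$ edges are then closed.

Put $\omega=3\varphi^{1/4}$ and assume $\omega\le1/\Lambda$. The probability in the lemma is at most
\[
\varphi+\sum_{s\ge1}2s\,\omega^s+\Lambda^L\sum_{s>L}\omega^s\le11\,\omega,
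\]
which is below $\delta$ for small $\varphi$. $\square$

\subsubsection{Entry}
Suppose an erasure occurs at $u\ge t_0$. By (T2), the next $L-1$ outputs are also erased with probability at least $(1-\varphi)^L$. During the following $L$ steps, exactly $L+1$ tickets are checked by keys from these erased times. With probability $Q^{-L-1}$, they decode to the states that safety provides for time $u+L$. No erasure ever occurs after that.

Thus each attempt lasts $2L$ steps, and it is the last with conditional probability at least $(1-\varphi)^LQ^{-L-1}$. Starting a new attempt at the first erasure after a failed one gives the bound $E_0$. $\square$

\subsection{Proof of Theorem \ref{thm:window}}\label{app:window}
\subsubsection{The automaton}
The control symbol is a pair of bits $a_t=(p_t,\alpha_t)$. A \emph{frame} is a maximal interval on which $p_t$ is constant. Its \emph{address} is its word of bits $\alpha_t$, and its \emph{content} is its word of data symbols. The automaton occasionally stores a frame in secret. It rejects if the same address later appears with different content.

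Formally, the state is $\sigma_t=(p_t,r_t,\mu_t,g_t,g'_t)$, and the rules are as follows.
\begin{itemize}
\item Reject if $p_t=p_{t-L}$.
\item Set $r_t=\zeta_t$ if $t$ starts a frame, and $r_t=r_{t-1}$ otherwise.
\item Set $\mu_t=(\alpha_t,z_t)$ if $r_t=1$, and $\mu_t=\mu_{t-L}$ otherwise.
\item The bit $g_t$ records whether $\alpha_v$ equals the first entry of $\mu_{v-L}$ for all $v\le t$ in the current frame. The bit $g'_t$ records the same for $z_v$ and the second entry.
\item If $t$ starts a frame, reject when $g_{t-1}=1$ and $g'_{t-1}=0$.
\end{itemize}
These rules have the form \eqref{eq:automaton}. Take $\gamma=4^{-L}$. Choose $Q$ so that Lemma \ref{lem:lockout} holds with $\Lambda=32$ and $\delta=1/(4B+4)$.

\subsubsection{Transfer entropy}
Let $L\le l\le2^L$ and $J=\lfloor l/L\rfloor+1$. Then $J\le2^L$ and $l<JL\le2l$.

The generator returns its tickets, and at each step it raises a flag with probability $\eta$. From each flag on, it sends frames of length $L$ with alternating $p_t$. The first $J$ frames have distinct addresses and fresh uniform contents. Addresses and contents then repeat with period $JL$ until the next flag. The scratch field holds the current flag, together with the flag and payload of time $t-l$. The last $l$ inputs thus reveal the last $2l$ flags and payloads, so the generator has order $l$.

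The process $(V_{t-l}^{t-1},N_{t-L}^{t-1})$ is a finite Markov chain. Start it in the stationary law of a recurrent class, which makes it ergodic.

The payload that follows a flag is the start of a safe sequence. Indeed, take the states of the run in which the first frame is stored and all coins are $0$. From there, whatever the later coins, each frame is compared with one of the same $J$ frames. Equal addresses then imply equal contents. By Lemma \ref{lem:entry}, the erasure probability is at most $\eta E_0$.

Let $\eta\to0$. With probability tending to one, $[-l,0]$ contains no flag and no erasure. Its data symbols are independent and uniform because $l+1\le JL$, and so are its tickets by (T1). Therefore
\[
\TE(l)\ge I(z_0;Y_0|Y_{-l}^{-1})\to B+1 .
\]
For $l<L$, the same argument applies to the generator of order $L$.

\subsubsection{Changes of content are rare}
Fix any strategy and a block of $T=16^LL\le32^L$ consecutive positive times. Divide the block into $4^L$ \emph{epochs} of length $4^LL$. An epoch is \emph{clean} if there is no fault from the start of the block to the end of that epoch.

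Condition on $U$, on the outputs before the block, and on the ticket values drawn in advance by (T1). This fixes the \emph{plan}, meaning the inputs that would be sent if the block had no erasure. The coins in the block remain i.i.d. Throughout the clean epochs, the inputs follow the plan.

Consider an epoch $j$ on which the plan satisfies $p_t\ne p_{t-L}$, as every clean epoch does. Its frame starts are $L$-periodic, and every $L$ consecutive times contain one. Call a frame \emph{internal} if its start and the next start both lie in the epoch. At most $2L$ times of the epoch lie outside internal frames. Internal frames with the same start modulo $L$ form a \emph{column}. A column has at most $4^L$ frames, and the widths of the columns sum to $L$.

The \emph{predecessor} of a frame is the latest earlier frame in its column with the same address. A frame is \emph{new} if it has no predecessor, and \emph{changed} if its content differs from that of its predecessor. Let $4^Lx_j$ be the largest number of changed frames in a column of epoch $j$. For epochs on which the plan violates $p_t\ne p_{t-L}$, put $x_j=0$. New frames cover at most $2^LL$ times of the epoch, and changed frames cover at most $4^LLx_j$.

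In a column that attains the maximum, consider the event that exactly one frame has coin $1$ at its start, and that this frame is the predecessor of a changed frame. Distinct frames have distinct predecessors, so the event has probability at least
\[
4^Lx_j\,\gamma(1-\gamma)^{4^L-1}\ge x_j/e .
\]
On this event the epoch cannot be clean, since the automaton would compare the changed frame with its stored predecessor and reject. The events for different epochs are independent. Hence
\begin{equation}\label{eq:changes}
\EE\sum_jx_j\mathbf 1\{\text{epoch }j\text{ is clean}\}\le\sum_jx_j\prod_{i<j}(1-x_i/e)\le e .
\end{equation}

\subsubsection{Capacity}
We describe $\tilde Y$ on the block by a prefix-free code. First give the number of clean epochs, in $2L+1$ bits. For each time in a clean epoch, give three bits: whether it starts a frame, the address bit, and whether its data symbol will be spelled out. Spell out the data outside internal frames and in new or changed frames. The remaining data can be copied from predecessors. For each later time, give an erasure bit, and spell out the data on a success.

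By Lemma \ref{lem:lockout}, the expected number of successes at least $4L^2$ steps after the first fault is at most $\delta T$. Together with \eqref{eq:changes}, this bounds the expected number of data symbols spelled out by
\[
4^L(2L+2^LL)+(e+1)4^LL+4L^2+\delta T .
\]
For large $L$ this is at most $T/(2B+2)$. The expected code length is then at most $3T+T/2+2L+1\le4T$. Summing over blocks and using \eqref{eq:tilde} gives $C_\FB\le4$. $\blacksquare$

\subsection{Proof of Lemma \ref{lem:local}}\label{app:local}
For $d\in D$, the set $F$ is a union of $R$-term progressions with difference $d$. Hence $|F\setminus(F+d)|\le|F|/R$. The times $t$ and $t-d$ lie in the same piece unless the smallest label in $(t-F)\cup(t-d-F)$ falls outside the intersection of the two sets. This has probability at most $2/R$. So $t\notin\bigcup_uK_u^\circ$ with probability at most $2k/R$.

Fix the labels and put $m=n+kRL$. The pieces $K_1,\dots,K_n$ lie in $[1,m]$ and cover $[kRL,n]$. The output $Y_{K_u^\circ}$ is a function of $(X_{K_u},N_{K_u})$. These $n$ channels are therefore parallel and independent, and their capacities add. It follows that
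\[
\sum_{u=1}^nc(K_u)\le c_m^\FF\le\sum_{u=1}^nc(K_u)+\beta\,\Big|[1,m]\setminus\bigcup_{u=1}^nK_u^\circ\Big| .
\]
Take expectations, divide by $n$, and let $n\to\infty$. $\square$

\subsection{Proof of Theorem \ref{thm:samples}}\label{app:samples}
\subsubsection{Without feedback}
Take $R=\lceil8k\beta/\epsilon\rceil$ and send i.i.d.\ uniform inputs. For each $D'\subseteq\{1,\dots,L\}$ with $|D'|\le2k$, form the set $F'$ as in Section \ref{sec:any}. Record the empirical law of $V_{t+F'}$ over $L<t\le L+n$. One run of $O(L)+n$ uses serves all $D'$.

Each empirical frequency depends on $O(n)$ independent pairs $(X_v,N_v)$, and each pair affects $O(1)$ of its terms. By the bounded differences inequality and a union bound, $n=O(\log L)$ makes all frequencies accurate to any prescribed constant, with probability at least $2/3$.

Every input word on $F'$ has probability bounded below, and the capacity of a finite memoryless channel is uniformly continuous in its transition matrix. So the plug-in estimate $\hat C(D')$ of $C_R(D')$ is accurate to $\epsilon/2$ for every $D'\supseteq D$. Each such $D'$ is also a set of delays for the channel. Lemma \ref{lem:local} then gives $|\hat C(D')-C_\FF|\le\epsilon$. Return
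\[
\max_{|D_1|\le k}\ \min_{|D_2|\le k}\ \hat C(D_1\cup D_2).
\]
The choice $D_2=D$ shows that this is at most $C_\FF+\epsilon$. The choice $D_1=D$ shows that it is at least $C_\FF-\epsilon$. The running time is polynomial in $L$.

For the lower bound, compare $Y_t=X_{t-L}$ with the channel that always outputs the fixed initial symbol. Their capacities are $1$ and $0$, and their first $L$ outputs agree.

\subsubsection{With feedback, upper bound}
Split a strategy of length $jn$ into $j$ blocks, and adjoin the earlier outputs to $U$ in each block. This shows $c^\FB_{jn}\le j\bar c_n$, so $C_\FB\le\bar c_n/n$. By Lemma \ref{lem:restart} and \eqref{eq:cap}, there is $n=2^{O(L)}$ with $n\ge8/\epsilon$ such that $|c_n^\FB/n-C_\FB|\le\epsilon/2$ for all channels in the class.

Define the distance between two channels as the largest total variation distance between their laws of $Y_1^n$ under a deterministic strategy. Put $\eta=\epsilon/(40\beta)$. List all rules, all delay sets, and a grid of noise laws with total variation mesh $\eta/(n+L)$. This gives $M=2^{O(L)}$ candidates, one of which is within distance $\eta$ of the true channel.

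We select among them by the minimum distance method \cite{yatracos}. For each pair of candidates, fix a strategy and an event that attain their distance. Estimate the true probability of that event within $\eta$, using $O(\log M)$ independent runs of $n+L$ uses each. All these estimates are accurate with probability at least $2/3$, and the total number of uses is $2^{O(L)}$.

Choose a candidate that matches every estimate within $2\eta$. The nearby candidate qualifies. The chosen one is within distance $4\eta$ of it, and hence within $5\eta$ of the true channel. By coupling and Fano's inequality, $H(Y_1^n)$ and $H(Y_1^n|U)$ each differ by at most $5\eta\beta n+1$ between the chosen and true channels, for every strategy. The value $c_n^\FB/n$ of the chosen candidate is therefore within $\epsilon$ of $C_\FB$.

\subsubsection{With feedback, lower bound}
Take $B>2\epsilon+1$. Use the one-state automaton that rejects exactly when $\zeta_t=1$. Choose $Q$ by Lemma \ref{lem:lockout} with $\Lambda=4$ and $\delta=1/(2B+2)$.

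If $\gamma=0$, every payload is safe, so $C_\FB\ge B+1$ by Corollary \ref{cor:twocases}. If $\gamma=2^{-L}$, the probability of success at any $t>4^L$ is at most $\delta+(1-2^{-L})^{4^L-4L^2}$. For large $L$ this is at most $1/(B+1)$, so $C_\FB\le2$.

The two channels can be coupled to behave identically for $n$ uses, except with probability $n2^{-L}$. An estimator that succeeds on both distinguishes them with advantage $1/3$. Hence $n\ge2^L/3$. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:time}}\label{app:time}
\subsubsection{Without feedback}
Take $R=\lceil4k\beta/\epsilon\rceil$. The piece $K_0$ is determined by the order of the labels on $F-F$. So $C_R(D)$ depends on the delays only through which sums $\sum_iv_id_i$ with $|v_i|\le2R$ vanish. This pattern is found by a constant number of additions and comparisons. For each of the finitely many patterns, $C_R(D)$ is an average of capacities of fixed finite channels, and it can be tabulated within $\epsilon/2$. Lemma \ref{lem:local} completes the proof of (a).

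\subsubsection{From constraints to feedback capacity}
A \emph{constraint system} is a finite set $\cA$ with a list of allowed values of
\[
(a_t,a_{t-1},a_{t-2},a_{t-L},a_{t-L-1},a_{t-L-2}).
\]
A \emph{solution} for a given $L$ is a bi-infinite sequence in which all these tuples are allowed. An automaton with state $\sigma_t=(a_t,a_{t-1},a_{t-2})$ checks the constraints. Form its ticket channel with $\gamma=0$, and choose $Q$ by Lemma \ref{lem:lockout} with $\Lambda=2|\cA|$ and $\delta=1/(B+1)$.

If a solution exists, it is safe, and $C_\FB\ge B+1$. Suppose none exists. Then every interval longer than $|\cA|^{L+2}+2L+4$ contains a fault, since otherwise a repeated word of length $L+2$ would give a periodic solution. For large $L$ this length is below $\Lambda^L-4L^2$. Lemma \ref{lem:lockout} and Corollary \ref{cor:twocases} then give $C_\FB\le2$.

\subsubsection{A hard constraint system}
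Encoding a computational problem in the period of a fixed tiling system is a known technique \cite{gottesman,jeandel}. We adapt it to the delays $\{1,L\}$.

Let $\mathcal L$ be an EXPSPACE-complete set of binary words that is decidable in space $2^{|x|}$. Such a set exists by padding. Put $\ell(x)=2^{|x|}\cdot(1x1)_2$, where $(1x1)_2$ is the integer with binary expansion $1x1$. Fix a deterministic one-tape machine that, started on a blank tape of $w$ cells, accepts exactly when $w=\ell(x)$ for some $x\in\mathcal L$. It does this by computing $w$ in binary and running the decision procedure within the tape. Let $\Gamma\ge2$ be the number of symbols used to write its configurations, and let halting configurations stay unchanged.

The constraint system has three layers.
\begin{enumerate}
\item A bit $p_t$ satisfies $p_t\ne p_{t-L}$. As before, frames are maximal intervals of constant $p_t$. They are $L$-periodic, with an odd number of frames in each period.
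\item A bit $o_t$ satisfies $o_t=o_{t-L-1}$. A running count checks that each frame, extended by the next position, contains exactly one $t$ with $o_t=1$. A frame of width $w$ recurs at every position modulo $L+1$, so the ones have density $1/(w+1)$. Hence all frames have the same width $w$.
\item Each frame holds a $w$-digit counter in base $\Gamma$ and a machine configuration. Carry bits check that the counter exceeds the one $L$ steps earlier by one, modulo $\Gamma^w$. A bit that is constant on the frame records overflow. If there is no overflow, the configuration follows from the one $L$ steps earlier by one machine step. If there is overflow, the configuration is the initial one, and any head in the earlier configuration must be in the accepting state.
\end{enumerate}
Each condition can be checked on the six positions above.

In any solution, the counter overflows once every $\Gamma^w$ periods. An accepting computation takes fewer than $\Gamma^w$ steps. Layer 3 can therefore be satisfied exactly when the machine accepts the width $w$.

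Now let $L=\ell(x)$, which is computable from $x$ in polynomial time. If $x\in\mathcal L$, frames of width $L$ give a solution, with $o_t=1$ at the multiples of $L+1$. Conversely, a solution gives $\ell(x)=j\,\ell(x')$ with $j$ odd and $x'\in\mathcal L$. Comparing powers of two gives $|x|=|x'|$. The odd parts then have the same binary length, so $j=1$ and $x=x'$.

Thus, apart from finitely many $x$, we have $C_\FB\ge B$ when $x\in\mathcal L$ and $C_\FB\le2$ otherwise. This proves (b). $\blacksquare$

\end{document}
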